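# Counting local maxima of stabilizer fidelity: Optimal list-decoding and a second threshold at 8/9

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stabilizer states can be $\gamma$-approximate local maximizers of fidelity with a quantum state while having fidelity at least $\tau$. Chen, Gong, Ye, and Zhang showed that this number is unbounded at $\gamma=1/2$ and is $(1/\tau)^{O(\log(1/\tau))}$ for fixed $\gamma>1/2$. With logarithms in base two, we prove the following.

- **The exact exponent.** For fixed $1/2<\gamma\le 8/9$, the maximum number is $(1/\tau)^{(1+o(1))\log(1/\tau)}$. We also determine how it diverges as $\gamma\to1/2$.
- **A second threshold.** There is an absolute constant $\delta_0>0$ such that, for every fixed $\gamma>8/9$, the number is at most $(1/\tau)^{(1-\delta_0+o(1))\log(1/\tau)}$. The exponent is therefore discontinuous at $8/9$.
- **A matching algorithm.** Two-copy measurements suffice to list all these states in time $n^3(1/\tau)^{(1+o(1))\log(1/\tau)}$.

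For proper agnostic tomography of stabilizer states, this lowers the constant in the exponent from about $36$ to $1$.

## 1 Introduction

Call two stabilizer states *neighbors* if their fidelity is $1/2$. Every $n$-qubit state $\rho$ defines a landscape $F(\phi)=\langle\phi|\rho|\phi\rangle$ on the resulting graph. Its highest value is the stabilizer fidelity of $\rho$, and proper agnostic tomography asks for a point of nearly that height. Chen, Gong, Ye, and Zhang [CGYZ24] solved this task by listing all high points that are nearly optimal among their neighbors.

**Definition 1.1** ([CGYZ24]). A stabilizer state $\phi$ is a *$\gamma$-approximate local maximizer* for $\rho$, or *$\gamma$-maximizer*, if $F(\phi)\ge\gamma F(\phi')$ for every neighbor $\phi'$.

Let $N_\gamma(\tau)$ be the supremum, over all $n$ and $\rho$, of the number of $\gamma$-maximizers with fidelity at least $\tau$. Throughout, $\tau\le1/2$ and
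$$k=\log(1/\tau),\qquad \xi=\gamma-1/2 .$$

It was shown in [CGYZ24] that $N_{1/2}(\tau)=\infty$, and that $N_\gamma(\tau)\le(\xi\tau)^{-O(k)}$ for $\xi>0$. To leading order, the analysis there gives $\log N_\gamma(\tau)$ at most about $36k^2+18k\log(1/\xi)$. The maximally mixed state on $\lfloor k\rfloor$ qubits gives a lower bound of about $k^2/2$. Neither bound distinguishes between constant values of $\gamma>1/2$. We ask:

> *How many local maxima can the landscape have, and is $1/2$ its only threshold?*

### 1.1 Our results

Our first result determines the count on a whole interval of $\gamma$. On this interval the maximally mixed state is far from extremal.

**Theorem 1.2** (see Theorems 6.1 and 8.1). For $1/2<\gamma\le8/9$,
$$N_\gamma(\tau)=\Big(\frac1{\xi^2\tau}\Big)^{(1+o(1))\log(1/\tau)},$$
where $o(1)\to0$ as $\tau\to0$, uniformly in $\gamma$. The upper bound holds for all $1/2<\gamma\le1$.

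The endpoint $8/9$ first appears as the limit of one construction. We show that no construction can pass it.

**Theorem 1.3** (see Section 7). There is an absolute constant $\delta_0>0$ such that for every $8/9<\gamma\le1$,
$$N_\gamma(\tau)\le 2^{(1-\delta_0)k^2+O_\gamma(k)} .$$

The constant $\delta_0$ does not shrink as $\gamma$ approaches $8/9$. Thus the exponent $c(\gamma)=\limsup_{k\to\infty}k^{-2}\log N_\gamma(2^{-k})$ has a second jump.

| Range of $\gamma$ | Exponent $c(\gamma)$ |
|---|---|
| $\gamma\le 1/2$ | $\infty$ [CGYZ24] |
| $1/2<\gamma\le8/9$ | exactly $1$ |
| $8/9<\gamma\le1$ | between $1/2$ and $1-\delta_0$ |

The upper bound in Theorem 1.2 comes from an algorithm.

**Theorem 1.4** (Informal, see Corollary 6.2). Given copies of a mixed state, one can list all its $\gamma$-maximizers of fidelity at least $\tau$ in time $n^3(\xi^2\tau)^{-(1+o(1))k}$. If its stabilizer fidelity is at least $\tau$, proper agnostic tomography to error $\epsilon$ takes time $n^2(n+\epsilon^{-2})(1/\tau)^{(1+o(1))\log(1/\tau)}$.

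For $\gamma\le8/9$ the exponent for listing is optimal, because the output can be that long.

### 1.2 Outlook

**The exponent above $8/9$.** We do not determine it, and our proof gives a very small $\delta_0$. We conjecture that $c(\gamma)=1/2$ throughout this range.

**Tomography below exponent one.** Tomography needs only the case $\gamma=1$. Our proof of Theorem 1.3 is a counting argument, and an algorithmic version would give a further speedup.

### 1.3 Roadmap

Sections 2–4 give an overview, related work, and preliminaries. Section 5 analyzes Bell sampling, and Section 6 gives the algorithm. Section 7 proves Theorem 1.3. Section 8 gives the lower bounds. Appendix A contains one deferred proof.

## 2 Overview of techniques

**Where $8/9$ comes from.** Take $\psi\propto|0^{2k}\rangle+|+^{2k}\rangle$. Each of the roughly $2^{k^2}$ subspace states of dimension $k$ receives half of its overlap from each summand. Moving to a neighbor can multiply one half by $\sqrt2$, but then divides the other by $\sqrt2$. The fidelity grows by at most $\big((\sqrt2+1/\sqrt2)/2\big)^2=9/8$.

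In general, one Pauli operator may preserve at most a fraction $\lambda=\sqrt{2/\gamma}-1$ of the overlap. The two thresholds are $\lambda=1$ and $\lambda=1/2$.

**Exponent one.** Stabilizer bootstrapping guesses a stabilizer of the target and post-selects on it. In [CGYZ24], a guess succeeds with probability about $\xi^2F^4$ and multiplies $F$ by $1.08$. We obtain probability about $\xi^2F^2$ and a factor of nearly $2$. The total cost in bits is then about $\sum_{j\le k}(2j+2\log(1/\xi))$.

We choose at random between two samplers. One reuses a Bell sample and the other draws two fresh ones. The first can fail only by concentrating on a small set, and this concentration makes the second succeed.

**The jump.** A family of nearly $2^{k^2}$ maximizers must still be large shortly before bootstrapping ends. This forces a typical member $\phi$ to have about $2^{kd}$ other members at some distance $d\ll k$.

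On the other hand, unless there is a cheaper way to guess $\phi$, the large amplitudes of the input in the eigenbasis of $\phi$ are governed by at most two subspaces. We subtract one projection of the input for each. When $2\lambda<1$, every nearby maximizer retains overlap with the remainder. The remainder has too few large amplitudes to support $2^{kd}$ such states.

## 3 Related works

**Stabilizer landscapes.** García, Markov, and Cross [GMC14] described the neighbors of a stabilizer state and showed that greedy local search can fail. Approximate local maximizers, their dimension-free count, and the post-selection framework are due to [CGYZ24]. Briët and Castro-Silva [BC25] gave a classical query version, and Qi, Xu, Feng, and Li [QXFL26] treated qudits. Both leave the constant in the exponent unspecified.

**Learning and hardness.** For pure inputs, Arunachalam, Dutt, Grewal, and Gupte [ADGG26] give polynomial-time *improper* agnostic tomography and find a stabilizer state of fidelity $\tau^{O(1)}$. These guarantees do not give a near-optimal stabilizer state or a list of local maxima. Leone, Eisert, and Oliviero [LEO26] prove conditional hardness results for explicitly given states. They also enumerate all stabilizer states above a fidelity threshold, at a cost exponential in $n$.

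**Techniques.** Reusing one Bell sample as an offset is Montanaro's idea [Mon17] from the realizable setting. Lemma 5.1 is an amplitude version of the Bell sampling estimates in [GNW21, GIKL24, CGYZ24]. Applying Balog–Szemerédi–Gowers and Freiman-type theorems to large Pauli expectations follows [Sam07, AD25, BvDH25, MT25].

## 4 Preliminaries

A *Pauli* is a Hermitian operator $\pm W_x$, where $W_x$ is the Weyl operator of $x\in\mathbb F_2^{2n}$. Write $f(P)=\operatorname{tr}(P\rho)$ and $\Pi_P=(I+P)/2$. Anticommuting Paulis satisfy $f(P)^2+f(Q)^2\le1$. For pure states, $\sum_x f(W_x)^2=2^n$.

A *stabilizer group* $T$ is a commutative group of Paulis not containing $-I$. Its code has projector $\Pi_T=\mathbb E_{P\in T}P$. If $|T|=2^{n-t}$, this code contains $2^t\prod_{i=1}^t(2^i+1)=2^{t^2/2+O(t)}$ stabilizer states.

Let $G=G(\phi)$ be the stabilizer group of a stabilizer state $\phi$. The neighbors of $\phi$ are exactly the states $(\phi+i^\ell R\phi)/\sqrt2$, where $\ell$ is an integer and $R\notin\pm G$ is a Pauli [GMC14].

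The characters $s$ of $G$ are called *syndromes* and form a vector space over $\mathbb F_2$. They index the joint eigenbasis $\{\phi_s\}$, with $\phi_0=\phi$. Paulis permute this basis transitively up to phases. Put $p_s=\langle\phi_s|\rho|\phi_s\rangle$ and $F=p_0$.

We write $\mu$ for density in $G$, and $\mathbb E[h;A]$ for the mean of $h1_A$ over $G$. On $G$ we have $f(P)=\sum_sp_s\,s(P)$, so
$$\mathbb E f=F,\qquad \mathbb E f^2=\sum_s p_s^2\le\max_s p_s. \tag{1}$$

Set $\lambda=\sqrt{2/\gamma}-1$. Concavity in $\xi$ gives $\xi\le1-\lambda\le2\xi$ for $1/2<\gamma\le1$. Also, $\lambda<1/2$ exactly when $\gamma>8/9$. The state $\phi$ is a $\gamma$-maximizer if and only if
$$\|\rho^{1/2}(\phi+i^\ell R\phi)\|\le(1+\lambda)\sqrt F\qquad\text{for all }\ell\text{ and }R\notin\pm G. \tag{2}$$

**Lemma 4.1.** Let $\phi$ be a $\gamma$-maximizer for $\rho$, with $\gamma>1/2$ and $F>0$.

(a) Every $p_s\le3F$.

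(b) [CGYZ24] For $P\in G$, the state $\phi$ is a $\gamma$-maximizer for the normalization of $\Pi_P\rho\Pi_P$, with fidelity $2F/(1+f(P))$.

Suppose also that $\rho=|\psi\rangle\langle\psi|$ and $\gamma\ge8/9$.

(c) For $s\ne0$, $p_s\le0.38F$.

(d) If a fraction $\pi$ of a stabilizer group $H$ lies in $G$, then
$$\operatorname{Re}\frac{\langle\phi|\Pi_H|\psi\rangle}{\langle\phi|\psi\rangle}\le\lambda+(1-\lambda)\pi .$$
In particular, if $H\not\subseteq G$, then $|\langle\phi|(I-\Pi_H)|\psi\rangle|\ge\sqrt F/4$.

*Proof.* For (a), square (2) for $\ell=0,2$ and add, obtaining $2F+2p_s\le8F$. For (b), $\Pi_P$ fixes $\phi$ and maps each neighbor either to itself or to $\phi/\sqrt2$.

In the pure case put $w(R)=\langle\phi|R|\psi\rangle/\langle\phi|\psi\rangle$. For $R\notin\pm G$, condition (2) says $|1+i^\ell w(R)|\le1+\lambda\le3/2$. Some $i^\ell w$ has argument in $[-\pi/4,\pi/4]$, so $1+\sqrt2|w|+|w|^2\le9/4$. Hence $|w|^2\le(\sqrt7-\sqrt2)^2/4<0.38$, proving (c).

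For (d), average $\operatorname{Re}w(R)$ over $H$. It equals $1$ on $G$ and is at most $\lambda$ elsewhere. If $H\not\subseteq G$, then $\pi\le1/2$, and the average is at most $3/4$. ∎

We use two theorems about subsets of $\mathbb F_2^n$, with $K\ge2$.

- **Balog–Szemerédi–Gowers** [TV06, Section 2.5]. If $X$ has at least $|X|^3/K$ additive quadruples, then some $X'\subseteq X$ satisfies $|X'|\ge K^{-O(1)}|X|$ and $|X'+X'|\le K^{O(1)}|X'|$.
- **Polynomial Freiman–Ruzsa** [GGMT25, Theorem 1.2]. If $|X'+X'|\le K|X'|$, then $X'$ is covered by $2K^{12}$ cosets of a subspace of size at most $|X'|$.

**Lemma 4.2.** There is an absolute constant $C_0$ with the following property. Suppose $K\ge2$, $|B|\le K|X|$, and at least a $1/K$ fraction of the pairs in $X\times X$ have sum in $B$. Then some subspace $T$ satisfies $|T|\le2|X|$ and $|X\cap T|\ge K^{-C_0}|X|$.

*Proof.* By Cauchy–Schwarz, $X$ has at least $|X|^3/K^3$ additive quadruples. Apply the two theorems, and let $T$ be the span of the coset containing the most points of $X'$. ∎

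Our algorithm finishes with a call to the following result.

**Theorem 4.3** ([CGYZ24, Theorem 6.1]). For $1/2<\gamma\le1$, there is an algorithm that outputs each $\gamma$-maximizer of fidelity at least $\tau$ with probability at least $(\xi\tau)^{O(\log(1/\tau))}$. It uses one- and two-copy measurements on $n\operatorname{poly}(1/(\xi\tau))$ copies and takes time $n^3\operatorname{poly}(1/(\xi\tau))$.

## 5 Properties of Bell sampling

A *Bell sample* is the outcome $x$ of measuring $\rho^{\otimes2}$ in the basis $(W_x\otimes I)\Omega$, where $\Omega=2^{-n/2}\sum_z|z\rangle|z\rangle$. Let $b(x)$ be its probability.

Fix a $\gamma$-maximizer $\phi$ with $1/2<\gamma\le1$ and $F>0$. Let $L$ be the set of $y$ for which one of $\pm W_y$ lies in $G$, and denote that element by $P_y$. We use the notation $\mu$ and $\mathbb E$ on $L$ as on $G$.

Since $\overline{W_y}=\pm W_y$, the conjugate $\bar\phi$ is a joint eigenvector of $G$. Therefore
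$$\Lambda=\{x:W_x\bar\phi\propto\phi\}$$
is a coset of $L$ depending only on $\phi$. Fix $x_0\in\Lambda$, and put $a(y)=\sqrt{2^nb(x_0+y)}$ for $y\in L$.

**Lemma 5.1.** We have $a\le1$ and $\mathbb Ea\ge F$. For every proper subspace $T<L$,
$$\mathbb E[a;L\setminus T]\ge\xi F/2 .$$

*Proof.* Choose $\phi_s=R_s\phi$ with $R_s$ a Pauli and $R_0=I$, and put $u_s=\rho^{1/2}\phi_s$. We have $2^{n/2}\Omega=\sum_s\bar\phi_s\otimes\phi_s$. Up to one common phase, $W_{x_0}\bar\phi_s=\varsigma_s\phi_s$ for signs $\varsigma_s$ with $\varsigma_0=1$. Hence
$$a(y)=\Big\|\sum_s\varsigma_s\,s(P_y)\,u_s\otimes u_s\Big\|\le\sum_sp_s=1 .$$
The vector inside the norm has mean $u_0\otimes u_0$, so $\mathbb Ea\ge F$.

Choose $s\ne0$ trivial on $T$. On the half of $L$ where $s(P_y)=-1$, the vector has mean $u\otimes u-v\otimes v$, where $u=u_0$ and $v\in\{u_s,iu_s\}$. This is the symmetrization of $(u-v)\otimes(u+v)$, so its norm is at least $\|u-v\|\|u+v\|/\sqrt2$.

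By (2), each factor is at most $(1+\lambda)\sqrt F$. Their sum is at least $2\sqrt F$, so their product is at least $(1-\lambda^2)F$. Finally, $(1-\lambda^2)/\sqrt2\ge1-\lambda\ge\xi$. ∎

Define the *mixed sampler* as follows. Draw Bell samples $x,x'$, and output $x+x_0$ or $x+x'$ with equal probability.

**Lemma 5.2.** There is an absolute constant $C_1\ge1$ such that the following holds. If $0<\eta\le1/2$ and $\log(1/F)\ge\eta^{-C_1}$, then with probability at least $\eta^{C_1}\xi^2F^2$ the mixed sampler returns $y\in L$ with $|f(P_y)|\le\eta$.

*Proof.* Let $B=\{y\in L:|f(P_y)|>\eta\}$. By (1) and Lemma 4.1(a), $\mu(B)\le3F/\eta^2$.

The variables $z=x+x_0$ and $z'=x'+x_0$ are independent, and $\Pr[z\in Y]=\mathbb E[a^2;Y]$ for $Y\subseteq L$. It suffices to show that $z$ or $z+z'$ lies in $L\setminus B$ with probability $\eta^{O(1)}\xi^2F^2$.

If $\mathbb E[a;L\setminus B]\ge\xi F/4$, this holds for $z$ by Cauchy–Schwarz. Assume otherwise, and put $X=\{y\in B:a(y)\ge\eta^2/12\}$. Then
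$$\mu(X)\ge\mathbb E[a;X]\ge F-F/4-F/4=F/2 .$$
If at least half the pairs in $X\times X$ have sum outside $B$, then $z+z'$ succeeds with probability at least $\frac12(\eta^4F/288)^2$.

Otherwise Lemma 4.2 applies with $K=6/\eta^2$. It gives $T\le L$ with $\mu(T)\le KF$ and $|X\cap T|\ge K^{-C_0}|X|$. At most $2K^{C_0+1}$ cosets of $T$ contain $|X\cap T|/2$ or more points of $B$. Together with $T$ they span a subspace $T^+$ with
$$\mu(T^+)\le2^{2K^{C_0+1}}KF<1,$$
provided $C_1$ is large enough.

Lemma 5.1 now gives $\mathbb E[a;B\setminus T^+]\ge\xi F/4$. By Cauchy–Schwarz,
$$\Pr[z'\in B\setminus T^+]\ge\frac{(\xi F/4)^2}{\mu(B)}\ge\frac{\eta^2\xi^2F}{48}.$$
For each such $z'$, at least half the points $z\in X\cap T$ satisfy $z+z'\notin B$. These points have total probability at least $(\eta^4/144)K^{-C_0}F/4$. Multiplying the two bounds proves the lemma. ∎

## 6 List-decoding stabilizer states

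**Theorem 6.1.** There is an absolute constant $c>0$ and an algorithm that, for $1/2<\gamma\le1$, outputs each $\gamma$-maximizer of fidelity at least $\tau$ with probability at least
$$p=(\xi^2\tau)^{(1+O(k^{-c}))k}.$$
It uses one- and two-copy measurements on $n\operatorname{poly}(1/(\xi\tau))$ copies and takes time $n^3\operatorname{poly}(1/(\xi\tau))$. In particular, $N_\gamma(\tau)\le1/p$.

**Corollary 6.2.** With probability at least $2/3$, one can produce a list containing all these maximizers in time $n^3(\xi^2\tau)^{-(1+o(1))k}$. If $\max_\phi F(\phi)\ge\tau$, then with the same probability one can find a stabilizer state within $\epsilon$ of this maximum in time $n^2(n+\epsilon^{-2})2^{(1+o(1))k^2}$.

*Proof.* Repeat the algorithm $\lceil p^{-1}\ln(6/p)\rceil$ times and take a union bound over the at most $1/p$ targets. For tomography take $\gamma=1$. Estimate each candidate's fidelity to within $\epsilon/2$ using $O(\epsilon^{-2}\log(1/p))$ measurements of cost $O(n^2)$, and return the best. ∎

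### 6.1 Construction of the algorithm

For bounded $k$, use Theorem 4.3. Otherwise set
$$m=\sqrt k,\qquad\eta=m^{-1/C_1},\qquad g=\log\frac2{1+\eta},\qquad J_{\max}=\lceil k/g\rceil .$$

1. Draw one Bell sample $x_0$ from $\rho_0=\rho$. Choose $J$ uniformly from $\{0,\dots,J_{\max}\}$.
2. For $i=0,\dots,J-1$, run the mixed sampler on $\rho_i$ with offset $x_0$, obtaining $y$. Set $P_i=\pm W_y$ with a random sign. Let $\rho_{i+1}$ be $\rho_i$ post-selected on $\Pi_{P_i}$.
3. Run the algorithm of Theorem 4.3 on $\rho_J$ with fidelity threshold $2^{-m}$.

These steps need at most $Q=n\operatorname{poly}(1/(\xi\tau))$ copies of the states $\rho_i$. Prepare each by measuring a fresh copy of $\rho$, and abort if $\lceil\tau^{-1}\ln(2Q)\rceil$ consecutive attempts fail. This gives the stated resource bounds.

### 6.2 Analysis of the algorithm

*Proof of Theorem 6.1.* Fix a target $\phi$. By Lemma 5.1, $\Pr[x_0\in\Lambda]=\mathbb Ea^2\ge\tau^2$. Condition on this event. Since $\Lambda$ depends only on $\phi$, the offset is valid in every round.

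Call round $i$ successful if $P_i\in G$ and $|\operatorname{tr}(P_i\rho_i)|\le\eta$. After $i$ successful rounds, Lemma 4.1(b) shows that $\phi$ is a $\gamma$-maximizer for $\rho_i$ with fidelity $F_i\ge2^{ig-k}$. While $F_i\le2^{-m}$, Lemma 5.2 shows that the next round succeeds with probability at least $\frac12\eta^{C_1}\xi^22^{2(ig-k)}$.

Hence, if the loop is allowed to continue, all rounds succeed until $F_i$ first exceeds $2^{-m}$ with probability at least
$$\prod_{i<J_{\max}}\tfrac12\eta^{C_1}\xi^22^{2(ig-k)}\ge\xi^{2J_{\max}}\,2^{-k^2/g-O(k\log k)} .$$
The independent choice $J$ equals this stopping time with probability $1/(J_{\max}+1)$. Step 3 then returns $\phi$ with probability $(\xi2^{-m})^{O(m)}$.

On such a run, every preparation attempt succeeds with probability at least $\tau$, so aborting costs at most a factor of two. Multiply these probabilities and use $g=1-O(\eta)$. ∎

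## 7 Local maximizers above 8/9

We first reduce Theorem 1.3 to pure states. Let $N^{\rm pure}_\gamma$ denote the count restricted to pure inputs. The following lemma is proved in Appendix A.

**Lemma 7.1.** For fixed $1/2<\gamma'<\gamma\le1$, we have $N_\gamma(\tau)\le2^{O(k)}N^{\rm pure}_{\gamma'}(\tau/4)$.

Fix $\gamma>8/9$ and a unit vector $\psi$. Let $\mathcal F$ be its set of $\gamma$-maximizers with fidelity in $[\tau,2\tau)$. Let $M(k)$ be the largest possible size of such a set, for real $k\ge0$. Splitting into dyadic ranges and using Lemma 7.1, it suffices to prove
$$M(k)=O_\gamma\big(2^{(1-\delta_0)k^2}\big). \tag{3}$$

Below, $\theta>0$ is a sufficiently small absolute constant, $\varepsilon=\theta/100$, and $k$ is sufficiently large in terms of $\theta$ and $\gamma$. The constants hidden in $O(\theta)$ are absolute.

### 7.1 Discarding states that are easy to guess

Call $\phi\in\mathcal F$ *quiet* if, over its stabilizer group,
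$$\mathbb E[f^2;f<0.4]\le2^{-1.02k}.$$

**Lemma 7.2.** At most $2^{1.02k+1}\max_{k'\le k-0.514}M(k')$ members of $\mathcal F$ are not quiet.

*Proof.* Since $\log(2/1.4)>0.514$, Lemma 4.1(b) shows that a Pauli with $f(P)<0.4$ stabilizes at most $\max_{k'\le k-0.514}M(k')$ members. Sum $\mathbb E[f^2;f<0.4]$ over $\mathcal F$, and use $\sum_P2^{-n}f(P)^2=2$, where $P$ ranges over signed Paulis. ∎

Fix $\phi\in\mathcal F$ and a subgroup $T\le G$. A *core* of $T$ is a projector $\Pi$ such that:

- $\|(\Pi_T-\Pi)\psi\|^2\le2^{-0.1k}$; and
- either $\Pi=0$, or $\Pi=\Pi_H$ for a stabilizer group $H\supseteq T$ with $|H\cap G|\le2^{-0.1k}|H|$.

Thus a core captures nearly all of $\psi$ within the code of $T$, but is far from containing $\phi$. Call $T$ *tame* if every subgroup of $T$ with index at most $2^{1.1k}$ in $G$ has a core. Subgroups of tame groups are tame.

**Lemma 7.3.** All but $2^{0.9k^2}$ members $\phi\in\mathcal F$ have the following property, in which case we call $\phi$ *typical*. Whenever $X\subseteq T_0\le G$ satisfy
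$$f\ge0.4\text{ on }X,\qquad\mu(X)\ge2^{-1.5k},\qquad\|\Pi_{T_0}\psi\|^2\ge2^{-0.001k},$$
some tame subgroup of $T_0$ contains at least half of $X$.

*Proof.* Say that a stabilizer basis *exposes* $\phi$ if some subgroup of $G(\phi)$ that is diagonal in this basis is not tame.

**Step 1: Each basis exposes at most $2^{0.85k^2}$ members.** After a Clifford change of coordinates, the basis is the computational one. Let $\nu(x)=|\langle x|\psi\rangle|^2$.

If $\phi$ is exposed, some diagonal $T\le G$ of index at most $2^{1.1k}$ has no core. Its code is spanned by the basis vectors in an affine space $V\supseteq\operatorname{supp}\phi$ of dimension at most $1.1k$.

A nonempty affine $V_0\subseteq V$ similarly gives the code of a group $H\supseteq T$. For this group,
$$|H\cap G|/|H|=2^{-e(V_0)},\qquad e(V_0)=\dim\operatorname{aff}(V_0\cup\operatorname{supp}\phi)-\dim V_0 .$$
Since $T$ has no core, $\nu(V\setminus V_0)\le2^{-0.1k}$ forces $V_0\ne\varnothing$ and $e(V_0)<0.1k$.

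Consider this experiment. Choose $\ell$ uniformly from $\{1,\dots,\lfloor1.1k\rfloor+1\}$ and draw $\ell$ points from $\nu$. Output a uniformly random stabilizer state supported in their affine hull.

Let $V_0$ be the hull of the points drawn so far, initially empty. While $\nu(V\setminus V_0)>2^{-0.1k}$, the next point enlarges $V_0$ inside $V$ with probability at least $2^{-0.1k}$. Once this phase ends, fewer than $0.1k$ further points of $\operatorname{supp}\phi\setminus V_0$ are needed to cover the support. Each is drawn with probability at least $\tau/16$, by Lemma 4.1(d) and Cauchy–Schwarz.

The experiment therefore outputs $\phi$ with probability at least
$$2^{-(0.11+0.1+0.605)k^2-O(k)}\ge2^{-0.85k^2}.$$
It does not depend on $\phi$, which proves Step 1.

**Step 2: A random basis.** The set $\Sigma=\{P:f(P)\ge0.4\}$ has at most $7\cdot2^n$ elements. Choose $\ell$ uniformly from $\{0,\dots,\lfloor0.01k\rfloor\}$. Apply $\Pi_P$ to $\psi$ for $\ell$ independent uniform elements $P\in\Sigma$.

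The Paulis with expectation at least $0.8$ in the normalized result commute. Choose a stabilizer basis diagonalizing them, or any fixed basis if the result is zero. By Step 1, at most $2^{0.9k^2}$ members are exposed with probability at least $2^{-0.05k^2}$. Let $\phi$ be any other member, and take $X,T_0$ as in the statement.

While fewer than half the elements of $X$ have current expectation at least $0.8$, the next draw is an element of $X$ with expectation below $0.8$ with probability at least $2^{-2k}$. Such a draw multiplies the squared norm by less than $0.9$. The squared norm stays at least $\|\Pi_{T_0}\psi\|^2$, so there can be at most $0.01k$ such draws.

Thus the basis diagonalizes half of $X$ with probability at least $2^{-0.02k^2}/(0.01k+1)>2^{-0.05k^2}$. Some such basis does not expose $\phi$. The group generated by that half of $X$ is tame. ∎

### 7.2 Two subspaces govern the heavy syndromes

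Put $\sigma=2^{-(1+2\varepsilon)k}$. Call a syndrome *heavy* if $p_s\ge\sigma$. There are at most $1/\sigma$ heavy syndromes.

**Lemma 7.4.** Let $\phi$ be quiet and typical. There are $r\in\{0,1,2\}$ tame groups $T_i$, with annihilators $S_i$, and sets of syndromes $Z_i$ such that:

1. $\dim S_i\le1.06k$, and if $r=2$ then $\dim(S_1\cap S_2)\le0.95k$;
2. each $Z_i$ is a union of at most $2^{O(\theta k)}$ cosets of $S_i$;
3. at most $2^{-0.9\theta k}/\sigma$ heavy syndromes lie outside $\bigcup_iZ_i$.

*Proof.* Let $B=\{P\in G:f(P)\ge0.4\}$. By (1) and Lemma 4.1(c), $\mathbb Ef^2\le2\tau$, so $\mu(B)\le13\tau$.

**Step 1: Among three elements of $B$, usually two have product in $B$.** Let $P,Q,R$ be independent and uniform in three subsets of $B$, each of density at least $2^{-1.01k}$ in $G$. We claim that
$$\Pr[PQ\in B]+\Pr[PR\in B]+\Pr[QR\in B]\ge3/4. \tag{4}$$
The operator $(I-P)(I-Q)(I-R)$ is positive semidefinite. Taking its expectation gives
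$$f(PQ)+f(PR)+f(QR)-f(PQR)\ge0.2 .$$
By quietness, the set $E$ of elements outside $B$ with $|f|>0.04$ has density at most $625\cdot2^{-1.02k}$. Each of the four products lies in $E$ with probability $O(2^{-0.01k})$. If none lies in $E$ and no pair product lies in $B$, the left side is at most $0.16$. This proves (4).

**Step 2: Extracting a subgroup.** We claim that every $X\subseteq B$ with $\mu(X)\ge2^{-(1+\theta)k}$ admits a tame $T$ with
$$\mu(T)\le26\tau,\qquad\mu(X\cap T)\ge2^{-(1+O(\theta))k}. \tag{5}$$
By (4), a quarter of the pairs in $X\times X$ have product in $B$. Lemma 4.2, with $K=13\cdot2^{\theta k}$, gives a group $T_0$ satisfying (5). Quietness and Cauchy–Schwarz give
$$\|\Pi_{T_0}\psi\|^2=\frac{\mathbb E[f;T_0]}{\mu(T_0)}\ge\frac{0.4\,\mu(X\cap T_0)-\sqrt{26\tau\,2^{-1.02k}}}{26\tau}\ge2^{-O(\theta k)} .$$
Apply typicality to $X\cap T_0$ to obtain $T$.

**Step 3: Two extractions suffice.** For $i=1,2,\dots$, let $B_i=B\setminus\bigcup_{j<i}Y_j$. If $\mu(B_i)<2^{-(1+\theta)k}$, stop with $r=i-1$. Otherwise apply Step 2 to $B_i$, obtaining $T_i$. Put $X_i=B_i\cap T_i$, and let $Y_i$ be the union of the cosets of $T_i$ containing at least $|X_i|/10$ elements of $B$. There are $2^{O(\theta k)}$ such cosets.

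For $i<j$, each $Q\in X_j$ lies outside $Y_i$, so $\Pr_{P\in X_i}[PQ\in B]<1/10$. Three sets $X_1,X_2,X_3$ would contradict (4). Hence $r\le2$.

**Step 4: Passing to syndromes.** Partition $\bigcup_iY_i$ into at most $J=2^{O(\theta k)}$ pieces, each inside one coset of one $T_i$. Write $f$ as the sum of its restrictions $h$ to these pieces and a remainder $h_0$. By quietness and the stopping rule, $\mathbb Eh_0^2\le2\cdot2^{-(1+\theta)k}$.

For a piece belonging to $T_i$, the modulus $|\hat h|$ is constant on cosets of $S_i$. Let $Z_i$ be the set where some such piece has $|\hat h|\ge\sigma/(2J)$. Parseval's identity gives
$$|Z_i|\le8J^3\tau/\sigma^2=2^{(1+O(\theta))k}.$$
Since $|S_i|=1/\mu(T_i)\ge2^k/26$, item 2 follows.

As $\hat f(s)=p_s$, a heavy syndrome outside $\bigcup_iZ_i$ has $|\hat h_0(s)|\ge\sigma/2$. There are at most $8\cdot2^{-(1+\theta)k}/\sigma^2$ of these, which gives item 3.

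Finally, (5) gives $\dim S_i\le(1+O(\theta))k$. If $r=2$ and $\dim(S_1\cap S_2)>0.95k$, replace both groups by the tame group $T_1\cap T_2$. Its annihilator $S_1+S_2$ has dimension at most $1.06k$. Use the cosets of $S_1+S_2$ that meet $Z_1\cup Z_2$. ∎

### 7.3 Few maximizers are nearby

Say that $\phi,\phi'$ are at *distance* $d$ if $G(\phi)\cap G(\phi')$ has index $2^d$ in each group. Write $G'=G(\phi')$. Expanding the two projectors in Paulis gives
$$|\langle\phi_s|\phi'\rangle|^2\le2^{-n}|G\cap\pm G'|\le2^{1-d}. \tag{6}$$

Let $A_d(\phi)$ count the members of $\mathcal F$ at distance $d$ from $\phi$. The next lemma is where we need the strict inequality $\lambda<1/2$.

**Lemma 7.5.** Let $\phi$ be quiet and typical, and let $1\le d\le\varepsilon k$. Then $A_d(\phi)\le2^{(1+3\varepsilon)kd}$. There is a constant $d_0=d_0(\gamma)$ such that for $d\ge d_0$,
$$A_d(\phi)\le2^{(1-\varepsilon)kd}.$$

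*Proof.* Let $\phi'\in\mathcal F$ be at distance $d$, and let $S'$ be the annihilator of $G\cap G'$. Then $\dim S'=d$, and $\phi'$ lies in the code spanned by $\{\phi_s:s\in S'\}$. Given $S'$, there are at most $2^{d^2/2+O(d)}\le2^{\varepsilon kd}$ choices of $\phi'$.

For a proper subspace $S''<S'$, the corresponding code does not contain $\phi'$. Lemma 4.1(d), applied to $\phi'$, and Cauchy–Schwarz give $\sum_{s\in S'\setminus S''}p_s\ge\tau/16$. Since $2^{-d}\tau/16\ge\sigma$, one of these syndromes is heavy. Thus heavy syndromes span $S'$. There are at most $\sigma^{-d}$ choices of a heavy basis, proving the first bound.

For the second bound, take the groups of Lemma 7.4 and put
$$S_i^+=S_i+\operatorname{span}(S'\cap Z_i).$$
Each $S_i^+$ is determined by at most $d$ of the cosets in $Z_i$. So the tuple $(S_i^+)_i$ has $2^{O(\theta kd)}$ possible values.

The annihilator $T_i^+\le T_i$ of $S_i^+$ has index at most $2^{1.1k}$ in $G$. Choose a core $\Pi_i$ of it, depending only on $S_i^+$ and $\phi$. Define
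$$\chi=\psi-\sum_{i=1}^r\Pi_i\psi,\qquad\chi_s=\langle\phi_s|\chi\rangle .$$

If $\Pi_i=\Pi_H$, then $|H\cap G'|\le2^d|H\cap G|\le2^{d-0.1k}|H|$. Put $\kappa=(1-2\lambda)/2>0$. Since $r\le2$, Lemma 4.1(d) yields
$$|\langle\phi'|\chi\rangle|\ge(1-2\lambda-2^{1+d-0.1k})\sqrt\tau\ge\kappa\sqrt\tau. \tag{7}$$

Each nonzero $\Pi_i$ is an average of Paulis, and Paulis permute the $\phi_s$ up to phases. Lemma 4.1(c) therefore gives $|\chi_s|\le3\sqrt{2\tau}$.

By (6), the syndromes $s\in S'$ with $|\chi_s|^2<\sigma$ contribute at most $2^{(d+1)/2}\sqrt\sigma\le\kappa\sqrt\tau/2$ to (7). Every other syndrome contributes at most $6\cdot2^{-d/2}\sqrt\tau$. Hence at least $\kappa2^{d/2}/12$ elements of $S'$ have $|\chi_s|^2\ge\sigma$.

We place these elements in two small sets.

- If $s$ lies in no $S_i^+$, then $\chi_s=\langle\phi_s|\psi\rangle$. So $s$ belongs to the set $D$ of heavy syndromes outside $\bigcup_iZ_i$. We have $|D|\le2^{-0.9\theta k}/\sigma$.
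- Otherwise, either $s\in S_1^+\cap S_2^+$, or $s$ lies in exactly one $S_i^+$ and $|\langle\phi_s|(\Pi_{T_i^+}-\Pi_i)|\psi\rangle|^2\ge\sigma$. The syndromes with one of these properties form a set $D'$ determined by $(S_i^+)_i$, and
$$|D'|\le2^{0.95k+2d}+2\cdot2^{-0.1k}/\sigma\le2^{-0.04k}/\sigma .$$

For $d\ge d_0(\gamma)$, one of $D,D'$ contains at least $2^{d/3}$ elements of $S'$, and hence $\lceil d/3\rceil$ independent ones. Complete them to a basis of $S'$ using heavy syndromes. Counting these descriptions gives
$$A_d(\phi)\le2^{(1+3\varepsilon)kd}\big(2^{-0.3\theta kd}+2^{O(\theta kd)-0.01kd}\big)\le2^{(1-\varepsilon)kd},$$
because $\theta=100\varepsilon$ is small. ∎

### 7.4 Proof of Theorem 1.3

Let $\mathcal F_0$ be the set of quiet and typical members, and put $m=\varepsilon k/4$. We follow all ways of bootstrapping to fidelity $2^{-m}$, and use Lemma 7.5 to limit how many members share a run.

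**Step 1: Paths.** Start with $\psi_0=\psi$ and $k_0=k$. While $k_{i-1}>m$, choose a Pauli $P_i$ with
$$f_i:=\langle\psi_{i-1}|P_i|\psi_{i-1}\rangle\in[2^{-k_{i-1}}/50,\ 0.4).$$
Let $\psi_i$ be the normalization of $\Pi_{P_i}\psi_{i-1}$, and set $k_i=k_{i-1}-1+\log(1+f_i)$.

A *path* $\mathbf P=(P_1,\dots,P_j)$ is such a sequence, ending when first $k_j\le m$. Its length satisfies $(1-\varepsilon)k\le j\le2k$, and no path is a prefix of another. Define
$$\omega_i=50f_i2^{k_{i-1}}\ge1,\qquad\omega=\prod_i\omega_i,\qquad q=\prod_i2^{-n}f_i^2 .$$
At each step the factors $2^{-n}f_i^2$ sum to at most one, so $\sum_{\mathbf P}q\le1$.

Let $N(\mathbf P)$ count the members of $\mathcal F_0$ stabilized by the whole path. They are $\gamma$-maximizers for $\psi_j$ with fidelity at least $2^{-m}$. Theorem 6.1 gives $N(\mathbf P)\le2^{(1+o(1))m^2}$.

**Step 2: The paths cover the family.** Suppose $P_1,\dots,P_{i-1}$ stabilize $\phi\in\mathcal F_0$ and $k_{i-1}>m$. Let $F$ and $f$ now refer to $\psi_{i-1}$. Then $2^{-k_{i-1}}\le F<2^{1-m}\le0.004$. By (1) and Lemma 4.1(c),
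$$\mathbb E[f;f\ge0.4]\le(F^2+0.38F)/0.4\le0.96F .$$
Values below $2^{-k_{i-1}}/50$ contribute at most $F/50$ to $\mathbb Ef=F$. The allowed choices of $P_i$ in $G(\phi)$ therefore contribute at least $F/50$, so they satisfy $\sum2^{-n}\omega_i\ge1$.

Iterating and summing over $\phi$ gives
$$|\mathcal F_0|\le\sum_{\mathbf P}2^{-nj}\,\omega\,N(\mathbf P). \tag{8}$$

**Step 3: The cost of a path.** We have
$$(1+f_i)^{2k_{i-1}}\le k\,\omega_i^{0.98}.$$
If $f_i\le1/k$, the left side is at most $e^2$. Otherwise it is at most $1.96^{k_{i-1}}\le2^{0.98k_{i-1}}\le(k\omega_i)^{0.98}$.

Also, $k_{i-1}^2-k_i^2\ge2k_{i-1}(1-\log(1+f_i))-1$. Combining these estimates,
$$\frac{\omega_i}{f_i^2}=\frac{2500\cdot2^{2k_{i-1}}}{\omega_i}\le5000k\cdot2^{k_{i-1}^2-k_i^2}\,\omega_i^{-0.02}.$$
Multiplying along the path, and using $k_j>m-1$, yields
$$2^{-nj}\omega\le2^{k^2-m^2+O(k\log k)}\,q\,\omega^{-0.02}. \tag{9}$$

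**Step 4: Collisions.** Fix a path and write $N=N(\mathbf P)$. Choose the phases of its $N$ members so that $\langle\psi_j|\phi\rangle\ge2^{-m/2}$. As in the Johnson bound,
$$N^22^{-m}\le\Big\|\sum_\phi\phi\Big\|^2\le\sum_{\phi,\phi'}|\langle\phi|\phi'\rangle| .$$
So at least $2^{-m-1}N^2$ ordered pairs have overlap at least $2^{-m-1}$. By (6), these pairs have distance at most $2m+3\le\varepsilon k$.

Now fix a pair at distance $d$. The sum of $2^{-nj}$ over paths stabilizing both states is the probability that an independent uniform sequence from $G(\phi)$ begins with such a path. It is at most $2^{-(1-\varepsilon)kd}$. Lemma 7.5 therefore gives
$$\sum_{\mathbf P}2^{-nj}N(\mathbf P)^2\le2^{m+1}\sum_{\phi\in\mathcal F_0}\sum_{0\le d\le\varepsilon k}A_d(\phi)2^{-(1-\varepsilon)kd}\le2^{O_\gamma(k)}|\mathcal F_0|. \tag{10}$$

**Step 5: Combining the estimates.** Split the sum in (8) into three parts.

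- Paths with $\omega\ge2^{m^2/3}$ contribute at most $2^{k^2-m^2/150+o(k^2)}$, by (9) and the bound on $N(\mathbf P)$ in Step 1.
- Paths with $N(\mathbf P)\le2^{m^2/2}$ contribute at most $2^{k^2-m^2/2+o(k^2)}$, by (9).
- Every other path has $\omega\le2^{-m^2/6}N(\mathbf P)$. By (10), these contribute at most $|\mathcal F_0|/2$.

Hence $|\mathcal F_0|\le2^{(1-\varepsilon^2/2400+o(1))k^2}$. Adding the states discarded in Lemmas 7.2 and 7.3,
$$M(k)\le2^{1.02k+1}\max_{k'\le k-0.514}M(k')+2^{0.9k^2}+2^{(1-\varepsilon^2/2400+o(1))k^2}.$$

Set $\delta_0=\varepsilon^2/3000$, which does not depend on $\gamma$. Suppose $M(k')\le A\,2^{(1-\delta_0)k'^2}$ for all $k'\le k-0.514$, where $A\ge1$. Since $1.028(1-\delta_0)>1.02$, each of the three terms is at most $\frac13A\,2^{(1-\delta_0)k^2}$ once $k$ exceeds a constant depending only on $\gamma$.

By Theorem 6.1, we can choose $A$ to cover all smaller $k$. Induction proves (3), and hence Theorem 1.3. ∎

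## 8 Lower bounds

The maximally mixed state on $\lfloor k\rfloor$ qubits has every stabilizer state as a global maximizer. This gives $c(\gamma)\ge1/2$ for all $\gamma\le1$. Up to $8/9$, a sum of two product states has twice this exponent.

**Theorem 8.1.** For $1/2<\gamma\le8/9$ and $k\ge8$,
$$\log N_\gamma(\tau)\ge(k-3)\big(k-8+2\log(1/\xi)\big).$$

*Proof.* Set $t=\lfloor k\rfloor-2$ and $e=\lfloor2\log(\lambda/(1-\lambda))\rfloor$. Since $\lambda\ge1/2$ and $1-\lambda\le2\xi$, we have $e\ge0$ and $e\ge2\log(1/\xi)-5$.

Let $n=2t+e$, let $v=|0^n\rangle+|+^n\rangle$, and let $\psi=v/\|v\|$. For a $t$-dimensional subspace $U\le\mathbb F_2^n$, consider the stabilizer state $|U\rangle=2^{-t/2}\sum_{x\in U}|x\rangle$. We have
$$\langle U|v\rangle=2^{-t/2}(1+2^{-e/2}).$$
As $\|v\|\le2$, its fidelity with $\psi$ is at least $2^{-t-2}\ge\tau$.

Let $R\propto X^xZ^z$ be a Pauli. The term $\langle U|R|0^n\rangle$ vanishes unless $x\in U$, and $\langle U|R|+^n\rangle$ vanishes unless $z\in U^\perp$. Both conditions hold only when $R\in\pm G(|U\rangle)$. For every other $R$,
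$$\frac{|\langle U|R|v\rangle|}{\langle U|v\rangle}\le\frac1{1+2^{-e/2}}\le\lambda .$$
By (2), every $|U\rangle$ is a $\gamma$-maximizer. There are at least $2^{t(t+e)}$ choices of $U$. ∎

Together with Theorem 6.1, this proves Theorem 1.2.

## Appendix A: Deferred proof of Lemma 7.1

We use Gaussian rounding. Let $\zeta$ be a standard complex Gaussian vector and put $v=\rho^{1/2}\zeta$. Fix a $\gamma$-maximizer $\phi$ for $\rho$ with fidelity $F\ge\tau$. We show that, with probability $2^{-O(k)}$, it is a $\gamma'$-maximizer for $v/\|v\|$ with fidelity at least $\tau/4$. Linearity of expectation then proves the lemma.

Let $u=\rho^{1/2}\phi/\sqrt F$ and $\zeta_0=\langle u|\zeta\rangle$. Write
$$v=\zeta_0\,\rho^{1/2}u+v^\perp .$$
The vector $v^\perp$ is independent of $\zeta_0$, is orthogonal to $\phi$, and satisfies $\mathbb E\|v^\perp\|^2\le1$.

Each $\langle\phi_s|v^\perp\rangle$ is a complex Gaussian of variance at most $p_s\le3F$. Since $xe^{-kx}$ is decreasing for $x\ge1$, whenever $p_s>0$ we have
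$$\Pr\big[|\langle\phi_s|v^\perp\rangle|^2>3Fk\big]\le e^{-3Fk/p_s}\le\frac{p_s}{3F}e^{-k}.$$
These probabilities sum to at most $1/3$. By Markov's inequality, with probability at least $1/3$ none of these events occurs and $\|v^\perp\|^2\le3$.

Independently, $|\zeta_0|^2\ge Ck$ with probability $e^{-Ck}$, where $C\ge3$ is a constant. Suppose both events hold. We have $\langle\phi|v\rangle=\sqrt F\zeta_0$ and $\|v\|\le2|\zeta_0|$, so the new fidelity is at least $F/4$. For each neighbor $\phi'$,
$$|\langle\phi'|v\rangle|\le|\zeta_0|\sqrt{F/\gamma}+\sqrt{3Fk/2}\le\Big(\gamma^{-1/2}+\sqrt{3/(2C)}\Big)|\langle\phi|v\rangle| .$$
For $C$ large enough in terms of $\gamma$ and $\gamma'$, the factor in parentheses is at most $(\gamma')^{-1/2}$. ∎
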